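# Approximately and Partially Equivariant Graph Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear layers for (hyper-)graph data that commute with all permutations of the $n$ nodes were characterized by Maron, Ben-Hamu, Shamir and Lipman: they are spanned by the indicator tensors of equality patterns. We extend this characterization to layers that commute only *approximately*, and only with a *fraction* of the permutations.

Suppose a layer has equivariance error at most $\varepsilon$, in Frobenius norm, on an arbitrary $\delta$-fraction of the permutations. We show that, for every $\gamma\in(0,1]$, it lies within distance $\varepsilon\sqrt{1/2+\gamma}$ of the span of the *colored* equality patterns of a partition of the nodes with entropy $O(\gamma^{-2}\log(1/\delta))$. There is no restriction on $\varepsilon$ or $\delta$. The constant $1/2$ and the order $\log(1/\delta)$ are optimal, and $\varepsilon=0$, $\delta=1$ is the original characterization. The main step is a uniform spectral gap for subsets of the symmetric group of every density, including densities below the $2^{-n}$ barrier pointed out by Keevash and Lifshitz.

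## 1 Introduction

We study how much symmetry a linear layer must have before it is forced to resemble a layer of an invariant graph network.

Data on $k$-tuples of the nodes $[n]=\{1,\dots,n\}$ is a tensor $X\in\mathbb R^{n^k}$. A permutation $g\in S_n$ acts by renumbering, $(gX)_{g(i_1),\dots,g(i_k)}=X_{i_1,\dots,i_k}$. A linear layer $L:\mathbb R^{n^k}\to\mathbb R^{n^l}$ is *equivariant* if $gL=Lg$ for all $g$; the case $l=0$ is *invariance*. Zaheer et al. (2017) described these layers for node values. Maron et al. (2019) solved the general case. The equivariant layers have an orthogonal basis indexed by the equality patterns of $k+l$ indices, so for $n\ge k+l$ their dimension is the Bell number $\mathrm b(k+l)$.

That theorem assumes $n!$ exact identities. A layer whose symmetry is learned or measured may satisfy none of them. We therefore assume only that

$$\|gL-Lg\|\le\varepsilon\quad\text{for all } g\in F,\qquad\text{where } F\subseteq S_n,\ \ |F|\ge\delta\, n!. \tag{1}$$

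The norm is the Frobenius norm, and $F$ is an arbitrary set.

One way to satisfy (1) is to partition the nodes, take a layer that is equivariant to permutations within the parts, and add a small perturbation. We prove that every solution has this form. Measure the complexity of a partition $\mathcal P$ of $[n]$ by its *entropy*

$$h(\mathcal P)=\sum_{V\in\mathcal P}|V|\log\frac n{|V|}.$$

Our main result, Theorem 1, says that for every $L$ satisfying (1) and every $\gamma\in(0,1]$, there are a partition $\mathcal P$ and a layer $L'$, exactly equivariant within the parts of $\mathcal P$, with

$$\|L-L'\|^2\le\Big(\frac12+\gamma\Big)\varepsilon^2,\qquad h(\mathcal P)\le K\gamma^{-2}\log\frac1\delta .$$

The constant $K$ is absolute once $n\ge(k+l+1)^2$. In that range the theorem has three consequences.

- If $\delta>n^{-\gamma^2/K}$, the partition has one part. The Bell-number basis then already describes $L$.
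- If $\delta\ge n^{-t}$, then $L'$ lies in a space of dimension at most $\mathrm b(k+l)(1+Kt/\gamma^2)^{k+l}$, which does not depend on $n$.
- Weak symmetry suffices. If $\|L\|=1$ and $L$ has inner product at least $\sigma>0$ with a $\delta$-fraction of its renumberings $gLg^{-1}$, then $\|L'\|^2\ge\sigma-2\gamma$.

The proof works in every unitary representation of $S_n$, so it also applies to non-linear networks. The absolute constants are very large, and we have not tried to optimize them.

## 2 Previous work

**Equivariant linear layers.** Ravanbakhsh et al. (2017) related equivariance to parameter sharing. Hartford et al. (2018) and Maron et al. (2019) treated several node sets. Later work covered sets of symmetric elements (Maron et al., 2020), matrix groups (Finzi et al., 2021), and small $n$ and faster bases through the partition algebra (Pearce-Crump, 2022; Godfrey et al., 2023). In all of these the group is given and the equations are exact. Huang et al. (2023) model approximate symmetry by layers equivariant to a group obtained from a clustering of the nodes. Theorem 1 derives such a clustering from (1).

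**Large sets of permutations.** For $\varepsilon=0$ the permutations commuting with $L$ form a group, and the question belongs to the classical theory of large subgroups of $S_n$. See Dixon and Mortimer (1996, Section 5.2), and the supporting partitions of Anderson and Dawar (2014) and Pago (2023). For $\varepsilon>0$ the approximate symmetries need not form a group.

The closest work is that of Keevash and Lifshitz (2023). Their Theorem 1.3 states that if $F=F^{-1}\subseteq A_n$ has density $\delta\ge\exp(-cn^{1-1/M})$, for an integer $M<\log n$, then $F^{8M}$ contains a pointwise stabilizer of density at least $\delta^{5M}$. In that range, averaging gives a version of Theorem 1 with distance $O(M\varepsilon)$ and entropy $O(M\log(1/\delta))$, in any invariant norm. Their spectral estimates reach densities $e^{-cn}$, and they point to $S_{n/2}\times S_{n/2}$ as the difficulty in going below $2^{-n}$. We treat all densities with uniform constants. The conclusion is non-trivial down to $\delta=(n!)^{-c}$, and the distance bound is asymptotically sharp. Our conclusion is spectral: we do not prove that a bounded power of $F$ contains a large subgroup.

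**Spectral gaps and almost periodicity.** Kassabov (2007) and Reiner (2027) construct particular expanding generators of $S_n$, whereas here $F$ is not ours to choose. Our proof uses the interchange process theorem of Caputo, Liggett and Richthammer (2010) and the detectability lemma (Aharonov et al., 2009; Anshu et al., 2016). It also uses the shattering lemma of Natarajan (1989), the sampling argument of Croot and Sisask (2010), and a density increment in the spirit of Keevash and Lifshitz. Producing 3-cycles from commutators is an idea of Bochert; see Dixon and Mortimer (1996, Section 3.3).

## 3 Approximately equivariant linear layers

Put $\ell=k+l\ge1$ and identify $L$ with its coefficient tensor $v\in\mathbb R^{n^\ell}$. The coefficient tensor of $gLg^{-1}$ is $gv$. Since permutations act orthogonally, (1) is equivalent to the *approximate fixed-point equations*

$$\|gv-v\|\le\varepsilon\qquad\text{for all } g\in F. \tag{2}$$

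These make sense in any unitary representation of $S_n$. Real representations are included by complexification. We may always assume finite dimension, because the orbit of $v$ is finite. The *density* of $F$ is $|F|/n!$.

For a partition $\mathcal P$ of $[n]$ let

$$S(\mathcal P)=\prod_{V\in\mathcal P}\operatorname{Sym}(V),\qquad A(\mathcal P)=\prod_{V\in\mathcal P}\operatorname{Alt}(V).$$

Let $\Pi_{\mathcal P}$ be the average over $A(\mathcal P)$, which is the orthogonal projection onto the $A(\mathcal P)$-fixed vectors. Refining $\mathcal P$ enlarges this subspace.

The number $h(\mathcal P)/n$ is the Shannon entropy of the part containing a random node. So $h$ increases under refinement and is subadditive under common refinement. The standard bound on multinomial coefficients gives $[S_n:S(\mathcal P)]\le e^{h(\mathcal P)}$. If $n\ge4$ and $\mathcal P$ has $q$ parts, then

$$h(\mathcal P)\ge(q-1)\log n, \tag{3}$$

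because $s\log(n/s)\ge\log n$ for $1\le s\le n/2$, by concavity.

Two multi-indices $\mathbf i,\mathbf j\in[n]^\ell$ have the same *colored equality pattern* if $i_s=i_t\Leftrightarrow j_s=j_t$ for all $s,t$, and $i_s,j_s$ lie in the same part of $\mathcal P$ for all $s$. Let $\mathcal L(\mathcal P)$ be the span of the indicator tensors of these patterns. The following is essentially the multi-node-set characterization of Maron et al. (2019).

**Proposition 1.** *The indicators of the colored equality patterns are an orthogonal basis of the $S(\mathcal P)$-equivariant layers. If $\mathcal P$ has $q$ parts, there are at most $\mathrm b(\ell)q^\ell$ of them. If every part is a singleton or has at least $\ell+2$ nodes, then every $A(\mathcal P)$-equivariant layer lies in $\mathcal L(\mathcal P)$.*

*Proof.* The patterns are the orbits of $S(\mathcal P)$ on $[n]^\ell$, and a tensor is fixed exactly when it is constant on orbits. A pattern is determined by a partition of $[\ell]$ and a color for each index. Finally, a multi-index misses two nodes of each part of size at least $\ell+2$. Transposing them changes the parity on that part and fixes the multi-index. So under the last hypothesis, $A(\mathcal P)$ and $S(\mathcal P)$ have the same orbits. ∎

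### 3.1 Solving the approximate fixed-point equations

We first solve (2) up to a constant factor, with a partition that depends only on $F$. This is the main step, and it is proved in Appendices A and B.

**Proposition 2.** *There are absolute constants $C_0\ge1$, $c_0>0$ and $n_0$ with the following property. For every $n$ and every $F\subseteq S_n$ of density at least $\delta>0$, there is a partition $\mathcal P$ with $h(\mathcal P)\le C_0\log(1/\delta)$ such that every vector $v$ of every unitary representation of $S_n$ satisfies*

$$\|v-\Pi_{\mathcal P}v\|\le C_0\max_{a\in F}\|av-v\|. \tag{4}$$

*If $n\ge n_0$, then in addition every part is a singleton or has more than $\sqrt n$ nodes, and there is a non-empty $F^*\subseteq F^{-1}F\cap S(\mathcal P)$ such that, for all such $v$,*

$$\mathbb E_{b\in F^*}\|bv-v\|^2\ge c_0\|v-\Pi_{\mathcal P}v\|^2. \tag{5}$$

To remove the factor $C_0$, we show that averaging over $F$ makes any vector nearly symmetric. This is an analogue for $S_n$ of the lemma of Chang (2002). We obtain it from Proposition 2 by the Croot–Sisask argument.

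**Lemma 1.** *Let $F$ have density at least $\delta$, let $0<\beta\le1$, and let $y=\mathbb E_{a\in F}\,ax$ for a vector $x$ of a unitary representation. There is a partition $\mathcal Q$ with $h(\mathcal Q)=O(\beta^{-2}\log(1/\delta)+1)$ and $\|y-\Pi_{\mathcal Q}y\|\le\beta\|x\|$.*

*Proof.* Assume $\|x\|=1$ and put $N=\lceil 8C_0^2/\beta^2\rceil$. For independent uniform $a_1,\dots,a_N\in F$ we have $\mathbb E\|N^{-1}\sum_j a_jx-y\|^2\le1/N$. Call a tuple in $F^N$ *good* if $\|N^{-1}\sum_j a_jx-y\|\le\sqrt{2/N}$. By Markov's inequality, good tuples have density at least $\delta^N/2$ in $S_n^N$.

The group $S_n$ acts freely on $S_n^N$ by simultaneous left multiplication, and the good tuples have at least this density in some orbit. Fix a good tuple $(a_j)$ in that orbit. The set $F'=\{g:(ga_j)\text{ is good}\}$ has density at least $\delta^N/2$. For $g\in F'$, both $y$ and $gy$ are within $\sqrt{2/N}$ of $N^{-1}\sum_j ga_jx$, so $\|gy-y\|\le\beta/C_0$. Apply Proposition 2 to $F'$. ∎

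**Proposition 3.** *There is an absolute constant $C_1$ with the following property. Let $v$ be a vector of a unitary representation satisfying (2), where $F$ has density at least $\delta$, and let $0<\gamma\le1$. Then some partition $\mathcal P$ satisfies*

$$h(\mathcal P)\le C_1\big(\gamma^{-2}\log(1/\delta)+1\big),\qquad \|v-\Pi_{\mathcal P}v\|^2\le\big(\tfrac12+\gamma\big)\varepsilon^2.$$

*Proof.* Let $\mathcal P_0$ be given by Proposition 2. Write $v=v_0+w$, where $v_0=\Pi_{\mathcal P_0}v$ and $\|w\|\le C_0\varepsilon$.

The partition $\mathcal P_0$ has at most $e^{h(\mathcal P_0)}\le\delta^{-C_0}$ images under $S_n$. Hence there is $F_1\subseteq F$, of density at least $\delta^{1+2C_0}$, on which both $a\mathcal P_0=\mathcal P_+$ and $a^{-1}\mathcal P_0=\mathcal P_-$ are constant. Let $T=\mathbb E_{a\in F_1}a$, so that $T^*=\mathbb E_{a\in F_1}a^{-1}$. Then $Tv_0$ is fixed by $A(\mathcal P_+)$, and $T^*v_0$ is fixed by $A(\mathcal P_-)$. Put $\beta=\gamma/(2C_0^2)$.

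Apply Lemma 1 to $Tw$. Let $\mathcal P_1$ be the common refinement of the resulting partition, $\mathcal P_0$ and $\mathcal P_+$, and write $\Pi_1=\Pi_{\mathcal P_1}$. Then $\|(1-\Pi_1)Tv\|\le\beta\|w\|$ and $\|(1-\Pi_1)v\|\le\|w\|$. Therefore

$$\operatorname{Re}\langle Tv,v\rangle\le\operatorname{Re}\langle v,T^*\Pi_1v\rangle+\beta\|w\|^2.$$

Next apply Lemma 1 to $T^*\Pi_1w$. Let $\mathcal P$ be the common refinement of the resulting partition, $\mathcal P_1$ and $\mathcal P_-$. Since $\Pi_1v=v_0+\Pi_1w$, we have $\|(1-\Pi_{\mathcal P})T^*\Pi_1v\|\le\beta\|w\|$. Thus

$$\operatorname{Re}\langle v,T^*\Pi_1v\rangle\le\|\Pi_{\mathcal P}v\|\,\|\Pi_1v\|+\beta\|w\|^2\le\|\Pi_{\mathcal P}v\|^2+\beta\|w\|^2 .$$

On the other hand, (2) gives $\operatorname{Re}\langle Tv,v\rangle\ge\|v\|^2-\varepsilon^2/2$. Together these yield

$$\|v-\Pi_{\mathcal P}v\|^2=\|v\|^2-\|\Pi_{\mathcal P}v\|^2\le\tfrac12\varepsilon^2+2\beta C_0^2\varepsilon^2=\big(\tfrac12+\gamma\big)\varepsilon^2.$$

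The entropy bound follows by subadditivity over the five partitions used. ∎

Propositions 1 and 3 give the characterization.

**Theorem 1.** *Let $L:\mathbb R^{n^k}\to\mathbb R^{n^l}$ be linear, and let $\varepsilon\ge0$ and $\delta,\gamma\in(0,1]$. Suppose $\|gL-Lg\|\le\varepsilon$ for at least $\delta\,n!$ permutations $g$. Then there is a partition $\mathcal P$ of the nodes such that the orthogonal projection $L'$ of $L$ onto $\mathcal L(\mathcal P)$ satisfies*

$$\|L-L'\|^2\le\Big(\frac12+\gamma\Big)\varepsilon^2,\qquad h(\mathcal P)\le K\gamma^{-2}\log\frac1\delta .$$

*Here $K$ is an absolute constant if $n\ge(k+l+1)^2$, and depends only on $k+l$ otherwise.*

*Proof.* Suppose first that $1-\delta\le\gamma/4$. Take the partition with one part, and let $w$ be the coefficient tensor of $L-L'$. Its average over $S_n$ is zero, so

$$2\|w\|^2=\mathbb E_{g\in S_n}\|gw-w\|^2\le\varepsilon^2+4(1-\delta)\|w\|^2.$$

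Hence $\|w\|^2\le\varepsilon^2/(2-\gamma)\le(\frac12+\gamma)\varepsilon^2$.

Otherwise $\gamma^{-2}\log(1/\delta)\ge1/4$. If $n<(\ell+1)^2$, take the partition into singletons. Then $L'=L$, and $h=n\log n$ is bounded in terms of $\ell$.

If $n\ge(\ell+1)^2$, take the partition of Proposition 3 and break every part with at most $\ell+1$ nodes into singletons. A node of such a part contributed at least $\frac12\log n$ to the entropy and now contributes $\log n$. So the entropy at most doubles, and the distance does not increase. By Proposition 1, the projection for the new partition is $L'$. We may take $K=10C_1$. ∎

For $\delta=1$ the entropy is zero and there is one part. Taking also $\varepsilon=0$ recovers the equality-pattern basis of Maron et al. (2019). The first two consequences listed in the introduction follow from (3) and Proposition 1. The third follows by taking $\varepsilon^2=2-2\sigma$.

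**Biases and features.** With biases and feature channels, the parameters of a layer form an orthogonal direct sum of tensor spaces of order at most $\ell$. The proof applies to this sum unchanged, so $K$ does not depend on the number of channels. It also applies to the joint parameter vector of several layers, giving one partition for the whole network.

## 4 Examples

The following layers, all with $k=l=1$, show in which respects Theorem 1 is optimal.

**The distance.** Let $L=e_1e_1^T$. It satisfies (1) with $\delta=1$ and $\varepsilon^2=2$. The partition must have one part, so $L'=I/n$ and $\|L-L'\|^2=1-1/n$. Hence $1/2$ cannot be replaced by a smaller constant.

**The entropy.** Fix any partition $\mathcal P_0$. Let $L$ be diagonal, with $L_{ii}=L_{jj}$ exactly when $i$ and $j$ lie in the same part. Then (1) holds with $\varepsilon=0$ and $1/\delta=[S_n:S(\mathcal P_0)]$. If $L\in\mathcal L(\mathcal P)$, then $\mathcal P$ refines $\mathcal P_0$, so $h(\mathcal P)\ge\log(1/\delta)$.

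**Several large parts.** Pointwise stabilizers correspond to partitions with $j$ singletons and one further part. These do not suffice at density $2^{-n}$. Let $n$ be even, and let $L$ be diagonal with $n/2$ entries $n^{-1/2}$ and $n/2$ entries $-n^{-1/2}$. Then $\|L\|=1$, and (1) holds with $\varepsilon=0$ and $\delta=2^{-n}$. For a partition of this special form,

$$\|L'\|^2\le\frac jn+\frac{j^2}{n(n-j)}=\frac j{n-j}.$$

Entropy $O(n)$ forces $j=O(n/\log n)$, so $\|L'\|\to0$.

## 5 Generalizations to non-linear networks and the operator norm

Let $X$ be a random input whose law is invariant under renumbering. The square-integrable maps $f:\mathbb R^{n^k}\to\mathbb R^{n^l}$ form an orthogonal representation under $(g\cdot f)(X)=gf(g^{-1}X)$. Proposition 3 therefore gives the following.

**Theorem 2.** *Let $f$ be square-integrable and let $0<\gamma\le1$. Suppose $\mathbb E\|f(gX)-gf(X)\|^2\le\varepsilon^2$ for at least $\delta\,n!$ permutations $g$. Then there are a partition $\mathcal P$ with $h(\mathcal P)\le C_1(\gamma^{-2}\log(1/\delta)+1)$ and an $A(\mathcal P)$-equivariant map $f'$ with $\mathbb E\|f(X)-f'(X)\|^2\le(\frac12+\gamma)\varepsilon^2$.*

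For linear layers we can also control the worst-case input, at the cost of a logarithm.

**Theorem 3.** *Let $n\ge\max\{n_0,(\ell+1)^2\}$. Suppose $\|gL-Lg\|_{\rm op}\le\varepsilon$ for at least $\delta\,n!$ permutations $g$. Then there are a partition $\mathcal P$ with $h(\mathcal P)\le C_0\log(1/\delta)$ and $L'\in\mathcal L(\mathcal P)$ with $\|L-L'\|_{\rm op}=O(\varepsilon\,\ell\log n)$.*

*Proof.* Take $\mathcal P$ and $F^*$ from Proposition 2. Put $L'=\Pi_{\mathcal P}L$, which lies in $\mathcal L(\mathcal P)$ by Proposition 1, and put $R=L-L'$. Let $T(Y)=\mathbb E_{b\in F^*}\frac12(Y+bYb^{-1})$.

Both $T$ and $\Pi_{\mathcal P}$ are contractions in operator norm. They commute, because $A(\mathcal P)$ is normal in $S(\mathcal P)$. Since $F^*\subseteq F^{-1}F$, we have $\|TL-L\|_{\rm op}\le\varepsilon$. Hence $\|TR-R\|_{\rm op}\le2\varepsilon$ and $\|T^jR-R\|_{\rm op}\le2j\varepsilon$.

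By convexity, the parallelogram law and (5), $\|TY\|^2\le(1-c_0/4)\|Y\|^2$ whenever $\Pi_{\mathcal P}Y=0$. Also $\|Y\|_{\rm op}\le\|Y\|\le n^{\ell/2}\|Y\|_{\rm op}$. So $\|T^jR\|_{\rm op}\le\frac12\|R\|_{\rm op}$ for some $j=O(\ell\log n)$, and then $\|R\|_{\rm op}\le4j\varepsilon$. ∎

## Appendix A. Finding the partition

We prove Proposition 2 by passing to a coset in which $F$ is pseudorandom. Call a non-empty $F\subseteq S(\mathcal P)$ *$\eta$-spread* if, for every refinement $\mathcal Q$ of $\mathcal P$ and every $g\in S(\mathcal P)$,

$$\Pr_{a\in F}\big[a\in gS(\mathcal Q)\big]\le\frac{e^{\eta(h(\mathcal Q)-h(\mathcal P))}}{[S(\mathcal P):S(\mathcal Q)]}. \tag{6}$$

From now on $\eta=10^{-6}$. The following is proved in Appendix B.

**Proposition 4.** *There are absolute constants $m_0$ and $\kappa_0>0$ with the following property. Suppose every part of $\mathcal P$ is a singleton or has at least $m_0$ nodes, and $F\subseteq S(\mathcal P)$ is $\eta$-spread. Let $v$ be a unit vector in an irreducible unitary representation of $S(\mathcal P)$ on which $A(\mathcal P)$ acts non-trivially. Then $\max_{a\in F}\|av-v\|\ge\kappa_0$.*

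*Proof of Proposition 2.* Choose $n_0\ge m_0^2$ with $n_0^{\eta/4}\ge2$.

Suppose $n<n_0$. If $\delta>1/2$, then $F^{-1}F=S_n$, and the partition with one part satisfies (4) with constant $2$. If $\delta\le1/2$, use singletons, taking $C_0\ge n_0\log n_0/\log2$.

Now let $n\ge n_0$. Define

$$\operatorname{dens}(\mathcal P)=\max_{g\in S_n}\frac{|F\cap gS(\mathcal P)|}{|S(\mathcal P)|},\qquad h'(\mathcal P)=\sum_{V\in\mathcal P}|V|\min\Big\{\log\frac n{|V|},\ \frac12\log n\Big\}.$$

The function $\operatorname{dens}$ does not decrease under refinement. Comparing contributions node by node gives $h\le2h'$. It also gives $h'(\mathcal Q)-h'(\mathcal P)\le h(\mathcal Q)-h(\mathcal P)$ whenever $\mathcal Q$ refines $\mathcal P$.

Choose $\mathcal P$ to maximize $\log\operatorname{dens}(\mathcal P)-\frac\eta2h'(\mathcal P)$, with as many parts as possible among the maximizers. Comparison with the one-part partition gives $h(\mathcal P)\le(4/\eta)\log(1/\delta)$. Breaking a part of size at most $\sqrt n$ into singletons leaves $h'$ unchanged. So every such part is already a singleton.

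Pick $g\in F$ in a coset attaining $\operatorname{dens}(\mathcal P)$, and put $F^*=g^{-1}F\cap S(\mathcal P)$. For every refinement $\mathcal Q$, maximality gives

$$\operatorname{dens}(\mathcal Q)\le \operatorname{dens}(\mathcal P)\,e^{\frac\eta2(h(\mathcal Q)-h(\mathcal P))}.$$

Thus $F^*$ is $\eta/2$-spread. Splitting a part of size $m$ raises $h$ by at least $\log m$. So for a proper refinement, $e^{\frac\eta2(h(\mathcal Q)-h(\mathcal P))}\ge n^{\eta/4}\ge2$. Consequently, every subset of $F^*$ containing at least half its elements is $\eta$-spread.

Restrict the given representation to $S(\mathcal P)$ and decompose it orthogonally into irreducibles. Since $A(\mathcal P)$ is normal, $\Pi_{\mathcal P}$ is the identity or zero on each summand. Let $x\neq0$ lie in a summand where it is zero. By Proposition 4, fewer than half the elements $b\in F^*$ satisfy $\|bx-x\|<\kappa_0\|x\|$. Hence $\mathbb E_b\|bx-x\|^2\ge\frac12\kappa_0^2\|x\|^2$.

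Summing over the components of $v$ gives (5) with $c_0=\kappa_0^2/2$. Since $F^*\subseteq F^{-1}F$, inequality (4) follows once $C_0\ge2/\sqrt{c_0}$. ∎

## Appendix B. Spread sets have no almost fixed vectors

We prove Proposition 4. Throughout, $m_0$ is a sufficiently large absolute constant, and all implied constants are absolute. Write

$$\Delta(g)=\|gv-v\|,\qquad\kappa=\max_{a\in F}\Delta(a)\le2.$$

Then $\Delta(g^{-1})=\Delta(g)$ and $\Delta(gg')\le\Delta(g)+\Delta(g')$.

The plan is as follows. If $\kappa$ is small, we find a part $V$ and linearly many disjoint 3-cycles in it, all of whose products almost fix $v$ (B.1–B.3). Boundedly many conjugates of these form an expander on most of $V$, so $v$ is almost fixed by a large alternating group (B.4–B.5). The asymmetry of $v$ is then concentrated on few nodes, and a spread set must move these nodes (B.6).

We use two special cases of (6).

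**(S1)** Let $V$ be a part of size $m$, let $S\subset V$ have size $s$ with $0<s<m$, and let $\mathcal S$ be a family of $s$-subsets of $V$. For uniform $a\in F$, each of the events $aS\in\mathcal S$ and $a^{-1}S\in\mathcal S$ has probability at most

$$\min\{2^{m},(em/s)^{s}\}^{\eta}\cdot|\mathcal S|\Big/\binom ms .$$

Indeed, each event $aS=S'$ is a left coset for the refinement that splits $V$ into $S$ and $V\setminus S$. This refinement raises $h$ by at most $\min\{m\log2,\ s\log(em/s)\}$. The event $a^{-1}S=S'$ is the event $aS'=S$.

**(S2)** For any collection $J$ of parts, the restrictions of the elements of $F$ to the union of these parts have density at least $\prod_{V\in J}|V|^{-\eta|V|}$ in $\prod_{V\in J}\operatorname{Sym}(V)$. This follows by splitting these parts into singletons.

Let $V_1,\dots,V_p$ be the parts whose alternating groups act non-trivially. Then $p\ge1$ and $m_i=|V_i|\ge m_0$.

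### B.1 A shattered set in each part

**Lemma 2.** *For each $i$ there are $D_i\subseteq V_i$ with $|D_i|\ge m_i/3$, and injections $f_0,f_1:D_i\to V_i$ with disjoint images, with the following property. For every $R\subseteq D_i$, some $a_R\in F$ agrees with $f_1$ on $R$ and with $f_0$ on $D_i\setminus R$.*

*Proof.* This is an application of Natarajan's lemma, whose counting proof we recall. A *configuration* is a subset $D$ of the domain, together with an unordered pair of distinct values at each point of $D$. A family of functions *shatters* it if all $2^{|D|}$ selections occur as restrictions of members of the family.

Every finite family $\mathcal G$ shatters at least $|\mathcal G|$ configurations. To see this, induct on the size of the domain, and split $\mathcal G$ according to the value at one point $x$. Consider a configuration avoiding $x$ that is shattered by exactly $j\ge1$ of the subfamilies. It gives $1+\binom j2\ge j$ configurations shattered by $\mathcal G$: itself and its extensions to $x$.

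Put $m=m_i$. By (S2), $F$ has at least $m!\,m^{-\eta m}$ restrictions to $V_i$. There are at most $2^mm^{2m/3}$ configurations with $|D|<m/3$, which is fewer. So some configuration with $|D|\ge m/3$ is shattered. Call its pairs $\{f_0(x),f_1(x)\}$. Pairs at different points are disjoint, because every selection is realized by a permutation. ∎

### B.2 Isolating one part

**Lemma 3.** *For some $i$ there is a permutation $u$, supported in $D_i$, that moves at least $m_i/6$ nodes and satisfies $\Delta(u)\le8\kappa$.*

*Proof.* Put $d_i=|D_i|$. By (S2) and averaging, some left coset of $\prod_i\operatorname{Sym}(D_i)$ in $\prod_i\operatorname{Sym}(V_i)$ contains a set $W$ of restrictions of elements of $F$ with

$$|W|\ge\prod_i d_i!\,m_i^{-\eta m_i}.$$

Let $N_i$ be the largest number of distinct restrictions to $V_i$ among elements of $W$ that agree on $V_1,\dots,V_{i-1}$. Define $N_i'$ in the same way using $V_{i+1},\dots,V_p$. Then $|W|\le\prod_iN_i$ and $|W|\le\prod_iN_i'$. So for some $i$, writing $d=d_i$ and $m=m_i$,

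$$N_iN_i'\ge(d!)^2m^{-2\eta m}. \tag{7}$$

Take families attaining $N_i$ and $N'_i$, and multiply each on the left by the inverse of one of its members. We obtain sets $X,Y\subseteq\operatorname{Sym}(D_i)$ of sizes $N_i,N_i'$. Each $x\in X$ is the $V_i$-component of some $\tilde x\in F^{-1}F$ that is trivial on $V_1,\dots,V_{i-1}$. Each $y\in Y$ is the $V_i$-component of some $\tilde y\in F^{-1}F$ that is trivial on $V_{i+1},\dots,V_p$.

The commutator $[\tilde x,\tilde y]=\tilde x\tilde y\tilde x^{-1}\tilde y^{-1}$ is trivial on every $V_j$ with $j\ne i$. On the parts other than $V_1,\dots,V_p$ its components are even, so they act trivially in the representation. Hence $\Delta([x,y])=\Delta([\tilde x,\tilde y])\le8\kappa$.

It remains to find a commutator with large support. For fixed $y,z\in S_d$, the solutions $x$ of $[x,y]=z$ form the empty set or a coset of the centralizer of $y$. The sum of all centralizer sizes is $d!$ times the number of conjugacy classes, so it is at most $2^dd!$. At most $d^{d/2}$ permutations $z$ move at most $d/2$ points. So the fraction of pairs in $S_d^2$ whose commutator moves at most $d/2$ points is at most

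$$\frac{2^dd^{d/2}}{d!}\le\Big(\frac{2e}{\sqrt d}\Big)^d\le m^{-m/9}<m^{-2\eta m}.$$

By (7), some pair in $X\times Y$ has a commutator $u$ moving more than $d/2\ge m/6$ points. ∎

Fix this $i$, and write $V=V_i$, $D=D_i$ and $m=|V|$.

### B.3 Many disjoint 3-cycles

**Lemma 4.** *There is a set $M$ of at least $m/18$ disjoint triples in $V$ such that $\Delta\le40\kappa$ on the group $\prod_{t\in M}\operatorname{Alt}(t)$.*

*Proof.* From each cycle of $u$ of length $c\ge2$, choose $\lfloor c/2\rfloor\ge c/3$ points, no two consecutive. This gives $B\subseteq D$ with $|B|\ge m/18$ and $u(B)\cap B=\emptyset$.

For $R\subseteq B$ put

$$u_R=a_Rua_R^{-1},\qquad s_R=\prod_{x\in R}\big(f_0(x)\ \ f_1(x)\big).$$

Then $\Delta(u_R)\le10\kappa$. The permutations $a_R$ and $s_Ra_\emptyset$ agree on $D$, which contains the support of $u$. Therefore $u_R=s_Ru_\emptyset s_R$. The permutation $u_\emptyset$ sends $f_0(x)$ to $f_0(ux)$ and fixes $f_1(x)$. Thus

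$$u_Ru_\emptyset^{-1}=s_R\cdot u_\emptyset s_Ru_\emptyset^{-1}=\prod_{x\in R}\tau_x,\qquad \tau_x=\big(f_0(x)\ \ f_1(x)\big)\big(f_0(ux)\ \ f_1(x)\big).$$

The $\tau_x$, $x\in B$, are 3-cycles with disjoint supports. Let $M$ be the set of these supports. Every element of the group they generate is a product of two elements of the displayed form, and each of those has $\Delta\le20\kappa$. ∎

### B.4 An expander of triples

Put $\theta=1/600$, $r=100/\theta$ and $\alpha=\theta/18$. A set *splits* a triple if it contains one or two of its points.

**Lemma 5.** *There are $a_1,\dots,a_r\in F$ and $U\subseteq V$, with $|V\setminus U|<\theta m$, such that the following holds. Let $\mathcal E$ be the list, with multiplicities, of the triples of $a_1M,\dots,a_rM$ contained in $U$. Then every $S\subseteq U$ with $|S|\le|U|/2$ splits at least $\alpha|S|$ triples of $\mathcal E$.*

*Proof.* Call $S\subseteq V$ *balanced* if its size $s$ lies in $[\theta m,(1-\theta)m]$. For such an $s$, form a random set by including each node of $V$ independently with probability $s/m$. It splits the triples of $M$ independently, each with probability at least $3\theta(1-\theta)\ge2\theta$. The expected number of split triples is at least $2\alpha m$. By the Chernoff bound, fewer than $\alpha m$ are split with probability at most $e^{-\theta m/72}$.

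The random set has size exactly $s$ with probability at least $1/(m+1)$. So by (S1), for a fixed balanced $S$ and uniform $a\in F$,

$$\Pr[S\text{ splits fewer than }\alpha m\text{ triples of }aM]\le2^{\eta m}(m+1)e^{-\theta m/72}\le e^{-\theta m/100}.$$

For $r$ independent choices of $a$, this happens every time with probability at most $e^{-m}<2^{-m}$. We can therefore fix $a_1,\dots,a_r$ so that every balanced set splits at least $\alpha m$ triples of the list $a_1M,\dots,a_rM$.

Start with $U=V$. While some non-empty $S\subseteq U$ with $|S|\le|U|/2$ splits fewer than $\alpha|S|$ of the triples contained in $U$, delete $S$ from $U$.

Let $W$ be the set deleted after one or more steps. Consider a triple split by $W$, and the first step that deleted one of its points. At that step the triple was contained in $U$ and was split by the deleted set. So $W$ splits fewer than $\alpha|W|\le\alpha m$ triples, and $W$ is not balanced. Each step deletes at most $m/2$ nodes, so $|W|$ cannot jump over the balanced range. The process therefore ends with $|W|<\theta m$. ∎

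### B.5 From the expander to an alternating group

We use three published results.

- **Cheeger's inequality** (Mohar, 1989). Suppose a graph $\Gamma$ has maximum degree at most $d$, and every set $S$ of at most half its vertices has at least $\phi|S|$ outgoing edges. Then its second smallest Laplacian eigenvalue satisfies $\lambda(\Gamma)\ge\phi^2/(2d)$.

- **The interchange process theorem** (Caputo, Liggett and Richthammer, 2010). Let $\Gamma$ be a connected graph on $U$, and identify its edges with transpositions. In the regular representation of $\operatorname{Sym}(U)$, the smallest non-zero eigenvalue of $\sum_{e\in\Gamma}(1-e)$ is $\lambda(\Gamma)$. Hence, in every unitary representation, $\sum_{e\in\Gamma}\|ex-x\|^2\ge2\lambda(\Gamma)\|x-\bar x\|^2$, where $\bar x$ is the average of $x$ over $\operatorname{Sym}(U)$.

- **The detectability lemma** (Anshu, Arad and Vidick, 2016, Lemma 2). Let $P_1,\dots,P_N$ be orthogonal projections, each commuting with all but at most $d$ of the others. If $v$ is a unit vector and $x=P_N\cdots P_1v$, then $\sum_j\|x-P_jx\|^2\le d^2(1-\|x\|^2)$.

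For $t\subseteq V$, let $P_t$ be the average over $\operatorname{Alt}(t)$. Put $Q(x)=\sum_{t\in\mathcal E}\|x-P_tx\|^2$.

**Lemma 6.** *Every vector $x$ satisfies $\|x-P_Ux\|^2=O(Q(x))$.*

*Proof.* Let $\Gamma$ join two nodes of $U$ when they lie in a common triple of $\mathcal E$. Each node lies in at most $r$ triples. So $\Gamma$ has degree at most $2r$ and, by Lemma 5, edge expansion at least $\alpha/r$. Thus $\lambda(\Gamma)$ is bounded below by a positive absolute constant.

For each $i\in U$, choose a triple $t_i\in\mathcal E$ containing $i$ and a transposition $e_i$ supported in $t_i$. For each edge $e=(i\ j)$, choose a triple $t_e\in\mathcal E$ containing it.

The triples $t_i,t_e,t_j$ form a connected hypergraph on at most seven points. Their 3-cycles therefore generate the alternating group on these points, and $e_ie_j$ and $ee_i$ are words of bounded length in these 3-cycles. A 3-cycle $\tau$ on $t$ satisfies $\|\tau x-x\|\le2\|x-P_tx\|$, and each triple is used for $O(r)$ edges. Hence

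$$\sum_{e=(i\,j)\in\Gamma}\big(\|e_ix-e_jx\|^2+\|ex-e_ix\|^2\big)=O(Q(x)).$$

Apply the spectral gap of $\Gamma$ to the vector-valued function $i\mapsto e_ix$. It gives $|U|^{-1}\sum_{i,j\in U}\|e_ix-e_jx\|^2=O(Q(x))$. So one of the transpositions $e_j$, call it $z$, satisfies $\sum_i\|e_ix-zx\|^2=O(Q(x))$. Since the degrees are bounded,

$$\sum_{e\in\Gamma}\|ex-zx\|^2=O(Q(x)).$$

Put $x_\pm=\frac12(x\pm zx)$ and $y_e=ex-zx$. Then

$$ex_+-x_+=\tfrac12(y_e-ey_e),\qquad ex_-+x_-=\tfrac12(y_e+ey_e),$$

and both vectors have norm at most $\|y_e\|$. Apply the interchange process theorem to $x_+$ in the given representation, and to $x_-$ in its twist by the sign character. Each of $x_\pm$ is within $O(\sqrt{Q(x)})$ of an $\operatorname{Alt}(U)$-fixed vector. So is their sum $x$. ∎

**Lemma 7.** $\|v-P_Uv\|=O(\sqrt\kappa)$.

*Proof.* Let $E_j$ be the product of the commuting projections $P_t$ over the triples $t\in a_jM$ contained in $U$. It is the average over a subgroup of the $a_j$-conjugate of the group in Lemma 4. Hence $\|E_jv-v\|\le42\kappa$.

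By telescoping, $x=E_r\cdots E_1v$ satisfies $\|x-v\|\le42r\kappa$. Each triple of $\mathcal E$ meets at most $3r$ others, so the detectability lemma gives

$$Q(x)\le9r^2(1-\|x\|^2)\le18r^2\|x-v\|=O(\kappa).$$

By Lemma 6, $\|v-P_Uv\|\le\|v-x\|+\|x-P_Ux\|=O(\sqrt\kappa)$. ∎

### B.6 Completing the proof

If $P_Uv=0$, Lemma 7 already bounds $\kappa$ from below. Otherwise let $w=P_Uv/\|P_Uv\|$. This unit vector is fixed by $\operatorname{Alt}(U)$ and satisfies $\|w-v\|\le2\|v-P_Uv\|$. Therefore

$$\max_{a\in F}\|aw-w\|=O(\sqrt\kappa). \tag{8}$$

We show that the left side is at least $1/24$.

The sum of $(1-\tau)^*(1-\tau)=2-\tau-\tau^{-1}$ over all 3-cycles $\tau$ in $V$ is central in the group algebra of $S(\mathcal P)$. By Schur's lemma it acts as a scalar $Z$. We have $Z>0$ because $\operatorname{Alt}(V)$ acts non-trivially. For a vector $x$ and a node $i\in V$, define the *influence*

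$$\pi_x(i)=\frac1{3Z}\sum_{\tau:\ \tau(i)\ne i}\|\tau x-x\|^2 .$$

Then $\sum_i\pi_x(i)=\|x\|^2$, and $\pi_{ax}=\pi_x\circ a^{-1}$ for $a\in S(\mathcal P)$. Each $\sqrt{\pi_x(i)}$ is a seminorm in $x$, so $\|\sqrt{\pi_x}-\sqrt{\pi_y}\|_2\le\|x-y\|$. For unit vectors, the Cauchy–Schwarz inequality then gives

$$\|\pi_x-\pi_y\|_1\le2\|x-y\|. \tag{9}$$

Only 3-cycles that meet $V\setminus U$ move $w$. Hence $\sum_{i\in V\setminus U}\pi_w(i)\ge1/3$. Put $\psi=\max\{\pi_w-100/m,\,0\}$. Its support has at most $m/100$ nodes, and

$$\|\psi\|_1\ge\tfrac13-100\,\theta=\tfrac16.$$

Let $S\subset V$ have size $s$ with $1\le s\le m/100$. The fraction of $s$-subsets of $V$ that share at least $s/2$ points with $S$ is at most $2^s(s/m)^{s/2}$. By (S1),

$$\Pr_{a\in F}\big[|aS\cap S|\ge s/2\big]\le\Big(2e^{\eta}(s/m)^{1/2-\eta}\Big)^s\le\frac12 .$$

So $\mathbb E_{a\in F}|aS\,\triangle\,S|\ge|S|/2$. Apply this to the level sets $\{\psi>t\}$ and integrate over $t>0$. We get

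$$\mathbb E_{a\in F}\|\psi\circ a^{-1}-\psi\|_1\ge\tfrac12\|\psi\|_1\ge\tfrac1{12}.$$

Truncation is 1-Lipschitz, so (9) gives $\|\psi\circ a^{-1}-\psi\|_1\le\|\pi_{aw}-\pi_w\|_1\le2\|aw-w\|$. Hence $\|aw-w\|\ge1/24$ for some $a\in F$. By (8), $\kappa$ is bounded below by a positive absolute constant. This proves Proposition 4. ∎
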